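# The Critical Order at Which Order-p Means of Random Paths Become Transient

Claude

*Autonomous unpublished manuscript*

**Abstract**

Order-$p$ means connect the arithmetic mean ($p=2$) and the median ($p=1$) with the mode, which for continuous densities is reached as $p\to-1$. On the values of a Brownian path, the two ends of this family behave in opposite ways. Mean and median keep returning to the origin, whereas the mode escapes to infinity, as Bass and Griffin discovered. We determine where the behaviour changes. For every strictly stable Lévy process of index $1<\alpha\le2$ and every $p>-1$, the order-$p$ mean of the path up to time $t$ escapes to infinity if and only if $p<(3-\alpha)/2$. In that case its lower envelope is $t^{1/\alpha}(\ln t)^{-\gamma+o(1)}$ with $\gamma=\max\{1,2/(3-\alpha-2p)\}$. For $-1<p<1$, the values of the sliding order-$p$ filter on such a path form a set of Hausdorff dimension $p+(\alpha-1)/2$, truncated to $[0,1]$. For simple random walk and $p>0$, the classical discrete order-$p$ mean escapes to infinity if and only if $p<1/2$.

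*Keywords:* order-$p$ means, mode, favourite site, local time, stable process, M-smoother.

## 1. Introduction

For $p>-1$, $p\neq0$, an order-$p$ mean of a real signal $X$ observed during the time interval $[0,t]$ is a point

$$\mu_p(t)\in\operatorname*{argmin}_{\mu\in\mathbb R}\ \operatorname{sgn}(p)\int_0^t|\mu-X_s|^p\,ds . \tag{1}$$

For $p=0$ the penaliser is $\ln|\mu-X_s|$. Positive orders are classical. Barral Souto (1938) showed that for discrete data they approach the mode as $p\to0$, and Fréchet (1948) showed that this fails for densities. Negative orders were introduced by Welk and Weickert, see Welk and Weickert (2021), and Welk (n.d.) proved that they lead to the mode of a density as $p\to-1$.

Since mean, median and mode now lie on one scale, one can ask at which order a mean begins to behave like a mode. Convexity of (1) is lost at $p=1$, and the penaliser becomes singular at $p=0$. For Brownian and stable signals, we find a sharp change strictly between these two values.

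**Means and modes of random paths.** Let $X$ be Brownian motion started at $0$. Its running mean and median vanish at arbitrarily large times. Its running mode is the *favourite site*, the maximiser of local time. Bass and Griffin (1985) proved that the favourite site tends to infinity in modulus, although the path is recurrent. Its lower envelope is $\sqrt t\,(\ln t)^{-1+o(1)}$, a result completed by Bass (2023).

**Filters for signals.** Evaluating (1) in a sliding window gives the M-smoothers of Torroba, Cap, Rabal, and Furlan (1994). Welk and Weickert (2021) describe their action on smooth signals by differential equations. Rough signals lie outside that analysis. Here a basic question is which values the filter can produce at all.

**Goals of this work.** We answer both questions for all strictly stable Lévy processes of index $1<\alpha\le2$, symmetric or not. The critical order is $p_c=(3-\alpha)/2$.

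Theorem 8 decides transience for every $p>-1$, including $p=p_c$, and gives the logarithmic exponent of escape for $p<p_c$. Theorem 9 gives the dimension of the set of filter values for $-1<p<1$. In particular, below $p_c$ the filter omits almost every value. For Brownian motion the results read as follows.

| Order | Behaviour as $t\to\infty$ | Dimension of filter values |
|---|---|---|
| $-1<p\le-\frac12$ | transient, lower envelope $\sqrt t\,(\ln t)^{-1+o(1)}$ | $0$ |
| $-\frac12<p<\frac12$ | transient, lower envelope $\sqrt t\,(\ln t)^{-2/(1-2p)+o(1)}$ | $p+\frac12$ |
| $p=\frac12$ | returns arbitrarily close to $0$ | $1$ |
| $\frac12<p<1$ | returns to $0$ | $1$ |

Theorem 10 concerns discrete data. It gives the same escape rate for $0<p<1/2$ and centred random walks with a finite third moment. For simple random walk it shows that transience fails for all $p\ge1/2$.

**Structure of the paper.** Section 2 collects the tools and reviews earlier work. Section 3 establishes the critical order. Section 4 treats filters and random walks, and Section 5 is a summary. Three technical lemmas are proved in Appendix A.

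## 2. Order-p means of random paths

### 2.1. Means of densities

Put $k(x)=-|x|^p/p$ for $p\ne0$ and $k(x)=-\ln|x|$ for $p=0$. For a non-zero continuous function $f\ge0$ with compact support, let $Uf=k*f$. The order-$p$ means of $f$ form the compact set $M(f)$ of maximisers of $Uf$. We also use

$$M^\varepsilon(f)=\{z: Uf(z)\ge\max Uf-\varepsilon^2\},\qquad f_z=f(z+\cdot).$$

For $p<1$, the increment

$$Df(x)=\int\big(k(y-x)-k(y)\big)f(y)\,dy$$

is defined for all bounded integrable $f$. It equals $Uf(x)-Uf(0)$ when the support is compact. Replacing $f$ by $f(\cdot/a)$ turns it into $a^{1+p}Df(x/a)$.

Given $0<\theta<1$, let $[f]_\theta$ be the Hölder seminorm, and put

$$\|f\|=\|f\|_1+\|f\|_\infty+[f]_\theta,\qquad b=1+p+\theta .$$

Define the slope $\partial f=\int_0^\infty y^{p-1}(f(y)-f(-y))\,dy$ if $b>1$, and $\partial f=0$ if $b<1$. The letters $c,C$ denote positive constants that may change from line to line.

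**Lemma 1.** *Let $b<2$, $b\ne1$ and $\|f\|<\infty$.*

*(a) We have $|\partial f|\le C\|f\|$ and $|Df(x)-x\,\partial f|\le C\|f\||x|^b$ for all $x$. If $b>1$, then $(Df)'$ is $(b-1)$-Hölder with constant $C\|f\|$.*

*(b) Let $\rho\le1$ and $|f(y)-f(0)|\le H|y|^\theta$ for $|y|\le\rho$. Then there is $v$ with $|v|\le C\|f\|/\rho$ such that*

$$|Df(x)-vx|\le CH|x|^b+C\|f\|\rho^{b-2}x^2\qquad(|x|\le\rho/2).$$

The next lemma says that for $p<1$ the density cannot be small at an approximate order-$p$ mean.

**Lemma 2.** *Let $-1<p<1$. Let $f\ge0$ be Hölder continuous, with support covered by $N$ intervals of length $R\ge1$. Put $\Phi(x)=Df(x)+Df(-x)$ and $\kappa=\sup\Phi^++\int_0^\infty\Phi^+(x)x^{-2-p}dx$. Then*

$$\|f\|_1\le C^NR\,\big(f(0)+\kappa\big).$$

*In particular, a non-zero $f$ is positive on $M(f)$.*

### 2.2. Occupation densities

Let $X$ be a strictly stable Lévy process of index $\alpha\in(1,2]$, started at $0$ unless stated otherwise. Put $h=(\alpha-1)/2$. We use the following standard facts, see Bertoin (1996).

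The process has jointly continuous occupation densities $L_t(x)$, so the solutions of (1) form the set $M(L_t)$. Its law is invariant when space, time and local time are multiplied by $a$, $a^\alpha$ and $a^{2h}$, respectively. Let

$$\tau_r=\inf\{t:L_t(0)>r\},\qquad \Lambda_r=L_{\tau_r}.$$

Then $\Lambda_r(0)=r$ and $\|\Lambda_r\|_1=\tau_r$. The function $\Lambda_r$ is the total occupation density of a Poisson family of excursions with intensity $r\Pi$, where $\Pi$ is Itô's excursion measure. The duration of an excursion is denoted by $\zeta$.

The function $u(x)=\mathbb E\int_0^\infty e^{-t}dL_t(x)$ is continuous and integrable, and $|\hat u(\xi)|\le C(1+|\xi|)^{-\alpha}$. The Laplace transform at $1$ of the hitting time of $x$ is $u(x)/u(0)$, and $\mathbb Ee^{-\tau_r}=e^{-r/u(0)}$. Set

$$\psi(x)=u(x)u(-x)/u(0)^2 .$$

This function is even and, by scaling, strictly decreasing in $|x|$. Fourier inversion gives $1-\psi(x)\le C|x|^{2h}$.

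Finally, let $Y$ have the law of $\Lambda_1$ reweighted by $e^{-\tau_1}/\mathbb Ee^{-\tau_1}$. Its excursions have intensity $e^{-\zeta}\Pi$.

**Lemma 3.** *Let $0<\theta<h$ and $T>0$.*

*(a) The variable $L_T^*=\sup_{t\le T}\|L_t\|$ has moments of all orders.*

*(b) The variable $\sup_{t\le\tau_1}\sup_{0<|y|\le1}|L_t(y)-L_t(0)|/|y|^\theta$ has moments of all orders, bounded uniformly in the starting point.*

*(c) We have $\mathbb EY=\psi$. The average $\bar Y_N$ of $N$ independent copies of $Y$ satisfies $\mathbb E\|\bar Y_N-\psi\|\le CN^{-1/2}$.*

*(d) For $-1<p<1$, the function $D\psi$ is even and strictly decreasing in $|x|$. For $|x|\ge\delta>0$ and any $w$, we have $|Dw(x)|\le C_\delta\|w\|\,|D\psi(x)|$.*

Our main tool is a symmetry of the measure

$$\nu=\int_0^\infty\mathbb P(\Lambda_r\in\cdot)\,dr .$$

**Lemma 4 (Change of starting point).** *For every measurable set $\mathcal A$ of densities,*

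$$\nu(\mathcal A)=\int\frac1{\|f\|_1}\int \mathbf 1_{\mathcal A}(f_z)\,f(z)\,dz\ \nu(df). \tag{2}$$

*Moreover, $\nu$ and the laws of $\Lambda_r$ and $Y$ are invariant under the reflection $f\mapsto f(-\cdot)$.*

*Proof.* Let $\pi_t$ be the density of $X_t$, and $\mathbb E_t$ the expectation for the bridge from $0$ to $0$ of duration $t$. By Fitzsimmons, Pitman, and Yor (1993),

$$\int F\,d\nu=\mathbb E\int_0^\infty F(L_t)\,dL_t(0)=\int_0^\infty\pi_t(0)\,\mathbb E_tF(L_t)\,dt .$$

The increments of the bridge are exchangeable. Shifting them cyclically by time $s$ preserves the law and replaces $L_t$ by $L_t(X_s+\cdot)$. Averaging over $s\in[0,t]$ gives (2).

Reversing the order of the increments replaces $L_t$ by $L_t(-\cdot)$, so $\nu$ is symmetric. Since $\Lambda_r(0)=r$, the law of $\Lambda_r$ is symmetric for almost every $r$, hence for all $r$ by scaling. The weight defining $Y$ is also invariant under reflection. □

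### 2.3. Notes on earlier work

For the Brownian favourite site, Lifshits and Shi (2004) showed that the normalisation $\sqrt t/\ln t$ gives lower limit zero. Bass (2023) showed that every higher power of the logarithm gives infinity. Bass, Eisenbaum, and Shi (2000) proved transience for symmetric stable processes; see Li, Xiao, and Yang (2017) for further symmetric Lévy processes. These works concern the mode and use Ray–Knight theorems. The arithmetic mean of a random walk was studied by Grill (1988), and functionals such as $\partial L_t$ by Fitzsimmons and Getoor (1992). We know of no earlier transience result for $-1<p<1$.

Several ideas below have predecessors. Molchan (1999, 2017) combined translation invariance with Cameron–Martin shifts to study maxima of fractional Brownian motion and the contact points of its integral with the convex hull. Lemmas 4 and 5 play these two roles in our non-Gaussian setting. Bounding the size of a contact set from below by Hölder continuity goes back to Handa (1993). The sliding of parabolas in Section 3.4 is Alexandrov's classical device. The correlation bound in Section 3.5 is that of Dembo, Kagan, and Shepp (2001).

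## 3. The critical order

### 3.1. Definition of transience

**Definition 1.** Let $\underline\mu_p(t)$ and $\overline\mu_p(t)$ be the smallest and the largest modulus of a point of $M(L_t)$. The order-$p$ mean is *transient* if $\underline\mu_p(t)\to\infty$ almost surely.

We write

$$\beta=1+p+h,\qquad p_c=1-h=\frac{3-\alpha}2,\qquad \chi=\min\{1,2-\beta\}=\min\{1,p_c-p\}.$$

The following picture may guide the reader. The objective $UL_t$ has smoothness $\beta$ in space. While the path is far from the origin, it changes the objective near the origin mainly by a linear tilt. If $\beta<2$, few points can be made into maximisers by tilting, and the origin is unlikely to be close to one of them. We show that a distance $\varepsilon$ has probability $\varepsilon^{\chi+o(1)}$.

### 3.2. Adding a peak

Whenever $p<p_c$, we use the following parameters. Fix an integer $m$ with $mh\ge100$ and $m(2-\beta)\ge100$. Let $n$ be an integer with $nh\ge10m$, and put

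$$\theta=h-1/n,\qquad b=\beta-1/n .$$

Then $b>\theta\ge h/2$. If $\beta>1$, we take $n$ so large that $b>1$. For a small $\lambda>0$, set

$$J=\{x:\lambda^n\le|x|\le\lambda^m\},\qquad V=\lambda^{4m}.$$

Note that $\lambda|x|^b\le|x|^\beta\le|x|^b$ on $J$.

Estimates hold for $\lambda$ below a threshold that may depend on $n$, and $c,C$ may depend on $n$. However, **a term $O(1)$ in an exponent of $\lambda$ is bounded independently of $n$.**

**Lemma 5.** *Let $-1<p<p_c$. There are a number $g\in(0,1]$ and a random continuous function $Z\ge0$ with compact support, independent of $X$, with the following properties.*

*(a) For $r\ge\lambda^2$ and every measurable $\mathcal A$,*

$$\mathbb P(\Lambda_r+Z\in\mathcal A)\le C\,\mathbb P(\Lambda_{r+g}\in\mathcal A)^{1-1/n}.$$

*(b) With probability at least $cV^2$, we have $\lambda^{2m}\le\|Z\|_1\le1$, $|\partial Z|\le V$, and*

$$DZ(x)\le x\,\partial Z-\lambda^5|x|^b\quad(x\in J),\qquad DZ(x)\le-\lambda^{2+m\beta}\quad(|x|\ge\lambda^m). \tag{3}$$

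*Proof.* For $m\le i\le n$, put

$$y_i=\lambda^i,\qquad N_i=\lceil\lambda y_i^{-h}\rceil\ge\lambda^{-99},\qquad g_i=N_iy_i^{2h}\in[\lambda y_i^h,2\lambda y_i^h].$$

Let $\psi+w_i$ be independent functions distributed as $\bar Y_{N_i}$, and put

$$Z^*(x)=\sum_i g_i\,(\psi+w_i)(x/y_i).$$

Let $Z$ be the sum of two independent copies of $Z^*$, and $g=2\sum_i g_i$.

(a) The excursions of $\Lambda_r+Z$ have intensity $(r+g)(1-\varphi)\Pi$, where

$$\varphi=\frac2{r+g}\sum_i g_i\big(1-e^{-\zeta/y_i^\alpha}\big)\in[0,1).$$

Relative to the Poisson family with intensity $(r+g)\Pi$, their law has density $e^{(r+g)\Pi(\varphi)}\prod(1-\varphi)$, the product running over all excursions. The $n$-th moment of this density is

$$\exp\big((r+g)\,\Pi[(1-\varphi)^n-1+n\varphi]\big)\le\exp\big(n^2(r+g)\,\Pi(\varphi^2)\big).$$

Since $\Pi(1-e^{-\zeta/y^\alpha})=y^{-2h}/u(0)$, we have $(r+g)\Pi(\varphi^2)\le C\lambda^2/r\le C$. Hölder's inequality gives (a).

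(b) By Lemma 3(c), the event that $\|w_i\|\le\lambda^{10}$ for all $i$ has probability at least $1/2$. We work on this event. With $a_i=g_iy_i^{1+p}\in[\lambda y_i^\beta,2\lambda y_i^\beta]$,

$$DZ^*(x)=\sum_i a_i\,(D\psi+Dw_i)(x/y_i).$$

For $|x|\ge y_m$, Lemma 3(d) shows that all summands are negative and that the first is at most $-c\lambda y_m^\beta$.

For $x\in J$, choose $i$ with $y_i\le|x|\le y_i/\lambda$. The terms involving $\psi$ sum to at most

$$a_iD\psi(1)\le-c\lambda^3|x|^\beta\le-c\lambda^4|x|^b.$$

As $\partial\psi=0$, Lemma 1(a) shows that the other terms sum to $x\,\partial Z^*$ up to an error $C\lambda^{10}|x|^b$. Thus $Z^*$ satisfies (3). Also $|\partial Z^*|\le1$ and $\lambda^{2m}\le\|Z^*\|_1\le1/2$.

There is an interval $I$ of length $V$ such that the event above and $\partial Z^*\in I$ hold together with probability at least $cV$. By reflection, the same is true for $-I$. Using $I$ for one copy and $-I$ for the other proves (b). □

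### 3.3. Upper bound for close approaches

**Proposition 6.** *Let $-1<p<p_c$ and $T,\delta>0$. Let $E(\varepsilon)$ be the event that $M^\varepsilon(L_t-L_s)$ meets $[-\varepsilon,\varepsilon]$ for some $0\le s<t\le T$ with $t-s\ge1$. For all small $\varepsilon$, uniformly in the starting point,*

$$\mathbb P(E(\varepsilon))\le\varepsilon^{\chi-\delta}.$$

*Proof.* Write $\varepsilon=\lambda^{n+m}$, $\rho=\lambda^{m/2}$ and $r_0=\rho^{2h}\le\lambda^{100}$.

*Step 1: Regular paths.* Let $\Omega_0$ be the event that the following statements hold.

1. Every increment $w=L_{t_2}-L_{t_1}$ with $t_1\le t_2\le T$ satisfies $\|w\|\le1/\lambda$.
2. The support of $L_T$ is covered by $n$ intervals of length $1/\lambda$.
3. Every such increment with $w(0)\le r_0$ satisfies $|w(y)-w(0)|\le\lambda^{-1}\rho^h|y|^\theta$ for $|y|\le\rho$.

We claim that $\mathbb P(\Omega_0^c)\le C\lambda^n$. For the first statement, use Lemma 3(a). If the second fails, the path makes $n$ successive displacements of size at least $1/(2\lambda)$ before time $T$, and each has conditional probability at most $C\lambda$.

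For the third, cut time at the points $\tau_{jr_0}$, $j\ge1$. Given the first statement, at most $1+1/(\lambda r_0)$ blocks matter, and an increment with $w(0)\le r_0$ involves at most three. By scaling, the Hölder quotient of a block is $\rho^{2h-\theta}\le\rho^h$ times a variable as in Lemma 3(b). A union bound proves the claim.

*Step 2: Passing to a closed path.* Assume $E(\varepsilon)\cap\Omega_0$. Let $f=L_t-L_s$ and $z\in M^\varepsilon(f)$ with $|z|\le\varepsilon$. Lemma 1(a), applied at $z$, gives

$$Uf(z)-Uf(0)\le Uf(2z)-Uf(z)+C\lambda^{-1}\varepsilon^b .$$

Hence $\sup Df\le C\lambda^{-1}\varepsilon^b$. In Lemma 2 we therefore have $\Phi^+(x)\le C\lambda^{-1}\min\{x,\varepsilon\}^b$ and $\kappa\le C\lambda^{-1}\varepsilon^\theta\le\lambda^{10}$. As $\|f\|_1\ge1$, it follows that $f(0)\ge c\lambda$.

Take any $r'\in(L_s(0),L_s(0)+r_0)$ and $r''\in(L_t(0)-r_0,L_t(0))$. Then $\lambda^2\le r''-r'$ and $r''\le1/\lambda$. Put $f^\circ=L_{\tau_{r''}}-L_{\tau_{r'}}$.

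The function $w=f-f^\circ$ is the sum of two increments as in statement 3. By Lemma 1(b), for $|x|\le\rho^2=\lambda^m$ the function $Dw$ differs from a linear function with slope of modulus at most $\lambda^{-m}$ by at most

$$C\lambda^{-1}(\rho^h+\rho^{2-b})|x|^b\le\lambda^{10}|x|^b .$$

Also $\sup Df\le\lambda^{10}|x|^b$ for $x\in J$. Thus $f^\circ$ belongs to

$$\mathcal A=\big\{f:\ \|f\|_1\le T,\ \ Df(x)\le vx+\lambda^6|x|^b\text{ on }J\text{ for some }|v|\le\lambda^{-m}\big\}.$$

For fixed $r'<r''$, the function $f^\circ$ has the law of $\Lambda_{r''-r'}$ for the process started at $0$. Integration over $(r',r'')$ gives

$$r_0^2\,\mathbb P(E(\varepsilon)\cap\Omega_0)\le\lambda^{-1}\int_{\lambda^2}^{1/\lambda}\mathbb P(\Lambda_r\in\mathcal A)\,dr . \tag{4}$$

*Step 3: Counting strict maxima.* Put

$$\mathcal G_v=\{f:\ \lambda^{2m}\le\|f\|_1\le T+1,\ \ Df(x)<vx\text{ on }J\}.$$

If $f_z$ and $f_{z'}$ both lie in $\mathcal G_v$, then $z-z'\notin J$. Otherwise $Uf(x)-vx$ would be strictly larger at each of the two points than at the other. Hence such points $z$ occupy measure at most $\lambda^n$ in any interval of length $\lambda^m$. By (2),

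$$\nu(\mathcal G_v)\le\lambda^{n-3m}\,\mathbb E\Big[(L^*_{T+1})^2\Big(1+2\sup_{t\le T+1}|X_t|\Big)\Big]\le C\lambda^{n-3m}.$$

The expectation is finite by Lemma 3(a), because the supremum has moments of all orders below $\alpha$.

Let $v_0=\lambda^6\min\{1,\lambda^{n(b-1)}\}$, so that $v_0|x|\le\lambda^6|x|^b$ on $J$. Let $\mathcal G$ be the union of the sets $\mathcal G_v$ over $v\in v_0\mathbb Z$ with $|v|\le2\lambda^{-m}$. Then

$$\nu(\mathcal G)\le C\lambda^{n-4m}/v_0\le\lambda^{n\chi-O(1)}.$$

If $f\in\mathcal A$ and $Z$ is as in Lemma 5(b), rounding the slope shows that $f+Z\in\mathcal G$. By Lemma 5 and Hölder's inequality, the integral in (4) is therefore at most

$$CV^{-2}\int_{\lambda^2}^{1/\lambda}\mathbb P(\Lambda_{r+g}\in\mathcal G)^{1-1/n}dr\le CV^{-2}\lambda^{-1}\nu(\mathcal G)^{1-1/n}\le\lambda^{n\chi-O(1)}.$$

Consequently $\mathbb P(E(\varepsilon))\le\lambda^{n\chi-O(1)}$. Since $\varepsilon=\lambda^{n+m}$, a sufficiently large $n$ gives the assertion. □

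### 3.4. Lower bound for close approaches

**Proposition 7.** *Let $-1<p<1$. There is an integer $Q\ge2$ such that the event*

$$F(\varepsilon)=\big\{M^\varepsilon(L_t)\subset[-\varepsilon,\varepsilon]\text{ for some }t\in[\tau_1,\tau_Q]\cap[1,Q]\big\}$$

*satisfies, for every $\delta>0$ and all small $\varepsilon$,*

$$\mathbb P(F(\varepsilon))\ge\begin{cases}\varepsilon^{\chi+\delta},&p<p_c,\\ c/\ln(1/\varepsilon),&p=p_c,\\ c,&p>p_c.\end{cases}$$

*Proof for $p<p_c$.* Write $\varepsilon=\lambda^n$ and $\eta=\lambda^{n+m}$.

*Step 1: Finding contact points.* Let $\mathcal N$ consist of the densities with $1\le\|f\|_1\le T$ and $f\le T$ such that $f\ge1$ wherever $Uf\ge\max Uf-1/T$. Scaling maps $\nu$ to a multiple of itself, and $f>0$ on $M(f)$ by Lemma 2. Hence $\nu(\mathcal N)>0$ for some $T$ independent of $n$. For small $\lambda$, the densities in $\mathcal N$ with $\|f\|\le1/\lambda$ still have measure at least $c$. Fix such an $f$ and a point $z_0\in M(f)$.

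Let $\mathcal B$ be the set of densities $w$ with $w(0),\|w\|_1\in[1,T]$ and $\sup Dw\le V$ such that

$$Dw(x)\le vx+\lambda^6|x|^b\qquad(x\in J)$$

for some $|v|\le V$, where $v=0$ if $b<1$. We claim that

$$|\{z:f_z\in\mathcal B\}|\ge\lambda^{n\chi+O(1)}. \tag{5}$$

If $b<1$, then $\sup Df_z\le C\lambda^{-1}\eta^b$ whenever $|z-z_0|\le\eta$. This gives (5), with $\chi=1$.

If $b>1$, write $U=Uf$. For $|v|\le V/3$, let $z_v$ maximise $U(x)-v(x-z_0)-(x-z_0)^2$. Comparison with $z_0$ gives $|z_v-z_0|\le|v|$ and $U(z_v)\ge\max U-v^2$. Moreover,

$$v=U'(z_v)-2(z_v-z_0),\qquad U(z_v+x)-U(z_v)\le U'(z_v)x+x^2 .$$

In particular $|U'(z_v)|\le V$. For $|z-z_v|\le\eta$, Lemma 1(a) yields

$$Df_z(x)\le U'(z_v)x+(|x|+\eta)^2+C\lambda^{-1}\eta^b,\qquad \sup Df_z\le V^2+V\eta+C\lambda^{-1}\eta^b .$$

Thus $f_z\in\mathcal B$. Since $|v-v'|\le C\lambda^{-1}|z_v-z_{v'}|^{b-1}$, the points $z_v$ meet at least $cV\lambda\eta^{1-b}$ cells of a grid of mesh $\eta$. The total length of these cells is at least $cV\lambda\eta^{2-b}$, which proves (5).

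*Step 2: Sharpening the contact.* By (2) and (5), $\nu(\mathcal B)\ge\lambda^{n\chi+O(1)}$. The same bound therefore holds for $\mathbb P(\Lambda_r\in\mathcal B)$ for some $r\in[1,T]$.

Now apply Lemma 5. With probability at least $\lambda^{n\chi+O(1)}$, the function $f=\Lambda_{r+g}$ satisfies $1\le\|f\|_1\le T+1$ and

$$Df(x)\le vx-\tfrac12\lambda^5|x|^b\quad(x\in J),\qquad Df(x)\le-\tfrac12\lambda^{2+m\beta}\quad(|x|\ge\lambda^m) \tag{6}$$

for some $|v|\le2V$, where $v=0$ if $b<1$.

*Step 3: Removing the slope.* This step is needed only if $b>1$. Put $y=\lambda^m$. The density accumulated during time $y^\alpha t$ after $\tau_{r+g}$ is $w_t=y^{2h}L'_t(\cdot/y)$, where $L'$ is an independent copy of $L$.

The slope $\partial L'_t$ is continuous in $t$. It reaches each of the values $\pm1$ with positive probability, because the path can stay in $\pm[1,3]$ for an arbitrarily long time. Up to any finite time, $\|L'_t\|$ and $\sup DL'_t$ are bounded almost surely. Since $2V\le y^{\beta+h-1}$, with conditional probability at least $c$ there is $t\le C$ such that

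$$\partial w_t=-v,\qquad |Dw_t(x)+vx|\le Cy^h|x|^b,\qquad \sup Dw_t\le Cy^{\beta+h},\qquad w_t(0)\le1 .$$

If $b<1$, take $t=0$. As $y^h\le\lambda^{100}$, (6) now gives $D(f+w_t)(x)<-\varepsilon^2$ for all $|x|\ge\varepsilon$. Hence $F(\varepsilon)$ occurs, provided $Q\ge T+2$. A large $n$ completes this case. □

*Proof for $p_c\le p<1$.* Here $p\ge1/2$. Put $\omega=\ln(1/\varepsilon)$ if $p=p_c$, and $\omega=1$ otherwise.

*Step 1: Excursions that tilt the objective.* Treating $|x|\le|y|/2$ and $|x|>|y|/2$ separately, we find

$$|k(y-x)-k(y)+xk'(y)|\le Cx^2|y|^{p-2}. \tag{7}$$

Let $\ell_t\le\ell$ be the partial and total occupation densities of an excursion. Lemma 3(c) and scaling give

$$\Pi\Big[(e^{-\zeta}-e^{-2\zeta})\int|y|^{p-2}\ell(y)\,dy\Big]=\int|y|^{p-2}\big(\psi(y)-\psi(2^{1/\alpha}y)\big)\,dy .$$

This is finite because $p+2h>1$. Thus $\int|y|^{p-2}\ell<\infty$ for $\Pi$-almost every excursion.

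The slope $A_t=\int\operatorname{sgn}(y)|y|^{p-1}\ell_t(y)\,dy$ is continuous and not identically zero. Also $D\ell_t\le p^{-1}\int|y|^p\ell$. By (7), there are a sign $\sigma$ and a constant $K\ge1$ such that the set $\mathcal S$ of excursions with

$$\tfrac1K\le\zeta\le K,\qquad \max_t\sigma A_t\ge\tfrac1K,\qquad D\ell_t(x)\le\min\{K,A_tx+Kx^2\}\ \text{ for all }t,x \tag{8}$$

has $\Pi(\mathcal S)>0$.

Put $K_1=K+3$. Let $\mathcal B$ now consist of the densities with $f(0),\|f\|_1\in[1,T]$ such that, for some $v$ with $0\le-\sigma v\le1/K$,

$$Df(x)\le vx-K_1x^2+\varepsilon^2\quad(|x|\le1),\qquad Df(x)\le-K-1\quad(|x|\ge1). \tag{9}$$

The constant $T$ is chosen in Step 2, and we take $Q\ge T+K$.

Suppose an excursion in $\mathcal S$ begins when the accumulated density $f$ lies in $\mathcal B$. At a time with $A_t=-v$, we have $D(f+\ell_t)(x)<-\varepsilon^2$ for $|x|\ge\varepsilon$, so $F(\varepsilon)$ occurs. By the compensation formula, the expected number of such excursions is $\Pi(\mathcal S)\nu(\mathcal B)$. Their number is at most $KT+1$. Hence $\mathbb P(F(\varepsilon))\ge c\,\nu(\mathcal B)$.

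*Step 2: Sliding parabolas.* Put $\delta_0=1/(4KK_1)$. Let $\mathcal N$ consist of the densities supported in $(-T,T)$ with

$$\|f\|_1+\|f\|_\infty<T,\qquad f>1\text{ on }[-1,1],\qquad Df(x)<-5K_1\ \text{ for }|x|\ge\delta_0 .$$

By Lemma 3(c,d), for large $N$ the function $N\bar Y_N$ satisfies the last two conditions with positive probability, even with $\delta_0/2$ in place of $\delta_0$. Its law is equivalent to that of $\Lambda_N$. Rescaling space by factors in $[1,2]$ shows that $\nu(\mathcal N)>0$ for large $T$.

For $f\in\mathcal N$, let $\tilde U$ be $Df$ convolved with a smooth mollifier of width $\varepsilon^3$. The functions $Df$ are uniformly Lipschitz on $\mathcal N$, so $|\tilde U-Df|\le\varepsilon^2/2$.

Let $G$ be the set of points that maximise $\tilde U(x)+K_1x^2-vx$ on $[-2,2]$ for some $|v|\le1/(2K)$. For $z\in G$, comparison with $0$ gives $|z|<\delta_0$ and $Df(z)\ge-1$. Therefore

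$$v=\tilde U'(z)+2K_1z,\qquad|\tilde U'(z)|\le1/K,\qquad\tilde U''(z)\le-2K_1,$$

and $\tilde U(z+x)-\tilde U(z)\le\tilde U'(z)x-K_1x^2$ for $|x|\le1$. So $f_z$ or its reflection lies in $\mathcal B$. The image of $G$ under $z\mapsto\tilde U'(z)+2K_1z$ has length $1/K$, whence

$$1/K\le\int_G|\tilde U''|\le|G|^{1/2}\|\tilde U''\|_2 . \tag{10}$$

*Step 3: The size of the curvature.* By the Markov property,

$$\int f(x)f(y)\,e^{-\|f\|_1}\nu(df)=u(x)u(y-x)u(-y)+u(y)u(x-y)u(-x).$$

Consequently,

$$\int|\hat f(\xi)|^2e^{-\|f\|_1}\nu(df)=2\operatorname{Re}\int e^{i\xi z}u(z)\,(u*u)(-z)\,dz\le C(1+|\xi|)^{-\alpha}. \tag{11}$$

For the last bound, note that the transform of the product is dominated by a multiple of the convolution of $(1+|\xi|)^{-\alpha}$ with $(1+|\xi|)^{-2\alpha}$.

The Fourier transform of $k''$ is a multiple of $|\xi|^{1-p}$. Moreover $2-2p-\alpha\le-1$, with equality exactly at $p=p_c$. Plancherel's theorem thus gives $\int_{\mathcal N}\|\tilde U''\|_2^2\,d\nu\le C\omega$.

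By (10) and the Cauchy–Schwarz inequality, $\int_{\mathcal N}|G|\,d\nu\ge c/\omega$. Lemma 4 now yields $\nu(\mathcal B)\ge c/\omega$, and Step 1 completes the proof. □

### 3.5. Transience and rate of escape

**Theorem 8.** *Let $X$ be a strictly stable Lévy process of index $\alpha\in(1,2]$ started at $0$, and let $p>-1$. The order-$p$ mean is transient if and only if $p<p_c=(3-\alpha)/2$. More precisely, the following hold almost surely.*

*(a) If $p<p_c$ and $\gamma_p=\max\{1,1/(p_c-p)\}$, then*

$$\lim_{t\to\infty}\frac{(\ln t)^\gamma}{t^{1/\alpha}}\,\underline\mu_p(t)=\infty\quad(\gamma>\gamma_p),\qquad\liminf_{t\to\infty}\frac{(\ln t)^\gamma}{t^{1/\alpha}}\,\overline\mu_p(t)=0\quad(\gamma<\gamma_p).$$

*(b) If $p=p_c$, then $\liminf_{t\to\infty}t^\gamma\,\overline\mu_p(t)=0$ for every $\gamma$.*

*(c) If $p>p_c$, then $0\in M(L_t)$ for arbitrarily large $t$.*

*Proof.* Note that $\gamma_p=1/\chi$ for $p<p_c$. Let $\gamma>\gamma'>1/\chi$. Apply Proposition 6 with $T=2$ and $\varepsilon=j^{-\gamma'}$ to the processes $2^{-j/\alpha}X_{2^jt}$. The probabilities are summable, so the Borel–Cantelli lemma gives the first limit in (a).

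For the opposite direction, let $p<1$ and $a=Q^{1/(2h)}$. Let $F_j$ be the event $F(\varepsilon_j)$ for the process $a^{-j}X_{a^{\alpha j}t}$. We claim that

$$\sum_j\mathbb P(F_j)=\infty\quad\Longrightarrow\quad F_j\text{ occurs infinitely often almost surely.} \tag{12}$$

The event $F_j$ is determined by $\Lambda_{Q^j}$ and the path between $\tau_{Q^j}$ and $\tau_{Q^{j+1}}$. For $i<j$, cut the path up to $\tau_{Q^j}$ into $N=Q^{j-i-1}$ independent blocks, each with local time $Q^{i+1}$ at $0$. Then $F_i$ depends only on the first block, while $F_j$ is symmetric in all $N$ blocks.

The conditional expectations of $\mathbf 1_{F_j}-\mathbb P(F_j)$ given the single blocks are orthogonal and have equal variance. By Bessel's inequality, this variance is at most $\mathbb P(F_j)/N$. Thus

$$|\operatorname{Cov}(\mathbf 1_{F_i},\mathbf 1_{F_j})|\le Q^{-(j-i-1)/2}\sqrt{\mathbb P(F_i)\mathbb P(F_j)} .$$

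The variance of $\sum_{j\le l}\mathbf 1_{F_j}$ is therefore at most a constant times its mean. Chebyshev's inequality proves (12).

Now use Proposition 7. The choice $\varepsilon_j=j^{-\gamma'}$ with $\max\{\gamma,0\}<\gamma'<1/\chi$ completes (a). For (b), take $\varepsilon_j=a^{-qj}$ with arbitrarily large $q$, so that $\mathbb P(F_j)\ge c/j$.

Let $p_c<p<1$. With probability at least $c$, infinitely many of the events $F(1/l)$ occur. By compactness and continuity, $0\in M(L_t)$ then holds for some $t\in[\tau_1,\tau_Q]$. The proof of (12) applies to the rescaled versions of this last event and gives (c).

Finally, let $p\ge1$. Then $UL_t$ is concave, with derivative $A_t=\int_0^t\operatorname{sgn}(X_s)|X_s|^{p-1}ds$ at $0$. By Lemma 4, $(A_{\tau_j})_{j\ge0}$ is a symmetric random walk. It is therefore non-negative infinitely often and non-positive infinitely often. Since $A$ is continuous, it vanishes at arbitrarily large times. □

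### 3.6. Complementary remarks

The rate of escape has a second threshold at $p=(1-\alpha)/2$, below which $\gamma_p=1$. For Brownian motion, all orders in $(-1,-1/2]$ thus share the exponent of the favourite site, while order $0$ has exponent $2$. This is a pathwise counterpart of Fréchet's observation that order $0$ does not give the mode.

Two boundary questions are not decided here: the lower limit in (a) at $\gamma=\gamma_p$, and whether the origin is hit exactly when $p=p_c$.

## 4. Consequences for filters and discrete data

### 4.1. Values of a sliding filter

Let $\mathcal R=\bigcup_{t\ge0}M(L_{t+1}-L_t)$ be the set of values of the order-$p$ filter with window length $1$. Let $\mathcal R^*=\bigcup_{0\le s<t}M(L_t-L_s)$ be the set of values obtained from all windows of all lengths.

**Theorem 9.** *Let $X$ be as in Theorem 8 and $-1<p<1$. Almost surely, both $\mathcal R$ and $\mathcal R^*$ have Hausdorff dimension*

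$$\min\Big\{1,\ \max\Big\{0,\ p+\frac{\alpha-1}2\Big\}\Big\}.$$

*Proof.* For the upper bound we may assume $p<p_c$. Consider the windows in $[0,T]$ of length at least $1$. Proposition 6 is uniform in the starting point. Within a bounded interval, their means therefore meet on average $O(\varepsilon^{\chi-1-\delta})$ cells of a grid of mesh $2\varepsilon$. Their dimension is thus at most $1-\chi=\max\{0,p+h\}$. Scaling and a countable union extend this bound to $\mathcal R^*$.

For the lower bound we may assume $\beta>1$. Choose $\theta<h$ such that $b\in(1,2)$ is close to $\min\{2,\beta\}$.

If $X_t\ne0$, then $\partial L$ is strictly monotone immediately after time $t$. Hence $\partial L_t\ne0$ for almost all $t$. By scaling, $\partial L_1\ne0$ almost surely, so $0\notin M(L_1)$. Time reversal gives $X_1\notin M(L_1)$. Since $X_1\neq0$ and $k'$ is injective, $k'(x-X_1)-k'(x)$ does not vanish on $M(L_1)$.

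Put $U_t=U(L_{t+1}-L_t)$. By compactness and right continuity of $X$, there are $t_0>0$ and finitely many open intervals with two properties:

- They cover the maximisers of $U_t$ for all $t\le t_0$.
- For $x$ in any one of them and $t\le t_0$, the quantity $k'(x-X_{t+1})-k'(x-X_t)$ has constant sign and is bounded away from zero.

This quantity is the time derivative of $U_t'(x)$. If $\mu$ and $\tilde\mu$ lie in the same interval and maximise $U_t$ and $U_s$, respectively, then, with random constants,

$$c|t-s|\le|U_t'(\tilde\mu)-U_s'(\tilde\mu)|=|U_t'(\tilde\mu)-U_t'(\mu)|\le C|\mu-\tilde\mu|^{b-1}.$$

So $[0,t_0]$ is a finite union of $(b-1)$-Hölder images of subsets of $\mathcal R$. It follows that $\dim\mathcal R\ge b-1$. □

### 4.2. Random walks

**Theorem 10.** *Let $(S_j)$ be a random walk from $0$ whose independent, identically distributed steps have mean $0$, variance $1$ and a finite third absolute moment. For $p>0$, let $\mu_j$ be any minimiser of $\sum_{i=1}^j|\mu-S_i|^p$. The following hold almost surely.*

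*(a) If $p<1/2$, then $|\mu_j|(\ln j)^\gamma/\sqrt j$ tends to infinity for $\gamma>2/(1-2p)$, and has lower limit $0$ for $\gamma<2/(1-2p)$.*

*(b) If $p\ge1/2$ and the walk is simple, then $|\mu_j|\le1$ infinitely often.*

*Proof.* (a) By Major (1976), the walk can be coupled with a standard Brownian motion $X$ so that $S_j-X_j=o(j^{1/3})$. We have $\big||x|^p-|y|^p\big|\le|x-y|^p$. Hence, uniformly for $|\mu|\le j$ and $|t-j|\le1$,

$$\sum_{i\le j}k(\mu-S_i)-UL_t(\mu)=O(j^{1+p/3}).$$

All maximisers of either function eventually lie in $[-j,j]$. After Brownian rescaling, the error is $O(j^{-p/6})$. This is smaller than the tolerances $\varepsilon^2$ used for Theorem 8(a), which are of the order of powers of $1/\ln j$. Both parts of that proof concern the sets $M^\varepsilon$, so they apply to $\mu_j$.

(b) First let $1/2\le p<1$. The objective is strictly concave between consecutive integers, so $\mu_j\in\mathbb Z$. We carry out the second proof of Proposition 7 on the lattice $a^{-1}\mathbb Z$, where $a$ is a large integer. Spatial integrals become sums with weight $1/a$, and we take $\varepsilon=0$ in (9). Put

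$$f^j(x)=\frac1a\#\{1\le i\le j:S_i=ax\},\qquad\nu_a=\frac1a\sum_{j\ge1}\mathbb P(f^j\in\cdot\,,\ S_j=0).$$

Lemma 4 holds for $\nu_a$, by cyclic shifts and reflection. All constants below are independent of $a$.

*Step 1.* An excursion is positive with height in $[a,2a)$ with probability $1/(4a)$. On this event, the visits to $x$ before reaching $a$ contribute at most $x/a$ to the expected number of visits, and so do the visits afterwards. Conditionally on the event, we thus have $\mathbb E\ell(y)\le8y$ on $(0,2)$. In particular, $\int y^{p-2}\ell$ has bounded mean.

By Kolmogorov's inequality for the descent from $a$, the duration is at least $ca^2$ with conditional probability at least $1/2$. The final slope is at least $2^{p-1}\|\ell\|_1$. So for some $K$, the rescaled excursion satisfies (8), with $\sigma=1$, with probability at least $c/a$.

The slope changes by at most $a^{-1-p}$ in each step. It therefore matches $-v$ up to $1/a$, which adds at most $x^2$ at a lattice point $x$. If such an excursion follows a density in $\mathcal B$, then (8) and (9) make $0$ the only maximiser at some moment. The expected number of these excursions is at least $c\,\nu_a(\mathcal B)$, and their number is at most $KT+1$.

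*Step 2.* At the $\lceil ra\rceil$-th return to $0$, the interpolated density and the endpoints of its support converge in law to those of the Brownian $\Lambda_r$, in the uniform topology (Knight 1963; Révész 1981). The conditions defining $\mathcal N$ are open, since $Df$ is monotone on either side of the support. Fatou's lemma gives $\nu_a(\mathcal N)\ge c$.

Define $G$ as before, with $\tilde U=Df$ on the lattice. For $z\in G$, the function $f_z$ or its reflection lies in $\mathcal B$, the slope of $f_z$ being $v-2K_1z$. Let $\Delta_a$ denote the second difference quotient. The values $v$ that select a given $z$ form an interval of length at most $|\Delta_aDf(z)|/a$. Hence (10) holds with $\Delta_aDf$ in place of $\tilde U''$.

*Step 3.* On $\mathbb Z$, the second difference of $k$ is $O(|x|^{p-2})$ and has sum zero. So the lattice transform of $\Delta_ak$ is $O(|\xi|^{1-p})$ for $|\xi|\le\pi a$.

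Expand $|\hat f^j|^2$ as a sum over ordered pairs of times. Counting the diagonal twice only increases it. The computation in (11) then applies with three discrete Green functions, whose transforms are bounded by

$$\frac{a^{-2}}{1-e^{-1/a^2}\cos(\xi/a)}\le C(1+|\xi|)^{-2}.$$

It follows that $\int_{\mathcal N}\|\Delta_aDf\|_2^2\,d\nu_a\le C\ln a$, and thus $\nu_a(\mathcal B)\ge c/\ln a$.

With probability at least $c/\ln a$, the origin is therefore the only order-$p$ mean at some time between the $a$-th and the $Qa$-th return. Take $a=Q^l$, $l=1,2,\dots$. The proof of (12), with blocks of excursions, shows that $\mu_j=0$ infinitely often.

Now let $p\ge1$. Put $\phi(x)=\operatorname{sgn}(x)|x|^{p-1}$ and $A_j(z)=\sum_{i\le j}\phi(S_i-z)$. Along the returns to $0$, the sequence $A_j(0)$ is a non-degenerate symmetric random walk. It changes sign infinitely often, so $|A_j(0)|\le|\phi(S_j)|$ infinitely often.

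Once the visited interval $[x_-,x_+]$ has $0$ in its interior, telescoping gives

$$A_j(0)-A_j(1)\ge\phi(x_+)-\phi(x_--1)>|\phi(S_j)| .$$

Likewise $A_j(-1)-A_j(0)>|\phi(S_j)|$. Thus $A_j(1)<0<A_j(-1)$ infinitely often, and convexity gives $|\mu_j|\le1$ at these times. □

## 5. Summary

For strictly stable paths of index $1<\alpha\le2$, the family of order-$p$ means splits at $p=(3-\alpha)/2$. From this order upwards, the means keep returning to every neighbourhood of the origin, as the median and the arithmetic mean do. Below it they escape to infinity, as the Brownian mode does, and we have determined the logarithmic exponent of escape. In the same range, the values of the sliding filter are confined to a set of dimension less than one, which we have computed.

For simple random walk the threshold is $p=1/2$. The change from mean-like to mode-like behaviour is therefore already present in the classical order-$p$ means of finite data.

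## A. Proofs of the technical lemmas

### A.1. Proof of Lemma 1

For $p<1$, the integral of $k(y-x)-k(y)$ over $y\in[-R,R]$ tends to $0$ as $R\to\infty$. Using symmetric limits, we may therefore replace $f$ by $f-f(0)$ in $Df$.

Put $k_x(y)=k(y-x)-k(y)$ if $b<1$, and add the term $xk'(y)$ if $b>1$. Then

$$Df(x)-x\,\partial f=\int k_x(y)\big(f(y)-f(0)\big)dy,\qquad\int|k_x(y)||y|^\theta dy=C|x|^b .$$

The second integral converges because $k_x(y)$ decays like $|y|^{p-1}$ if $b<1$, and like $|y|^{p-2}$ if $1<b<2$. In the latter case $|y|^{p-1+\theta}$ is integrable at $0$. Its value follows by homogeneity.

This proves the expansion in (a). The bound on $\partial f$ follows by splitting its integral at $1$. Adding the expansions around two points, each evaluated at the other, gives the Hölder bound for the derivative.

For (b), use the same estimate on $|y|\le\rho$ with the constant $H$. On $|y|>\rho$, Taylor's formula gives a linear term and an error at most

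$$C\|f\|x^2\int_\rho^\infty y^{p-2+\theta}dy=C\|f\|\rho^{b-2}x^2 .$$

The total slope is $\partial f$ if $b>1$, and $\int_\rho^\infty y^{p-1}(f(y)-f(-y))\,dy$ if $b<1$. Both have modulus at most $C\|f\|/\rho$. □

### A.2. Proof of Lemma 2

Replacing $f$ by $f(R\,\cdot)$ does not increase $\kappa$, so we may assume $R=1$.

The kernel $k$ is a positive multiple of a fundamental solution of $\mathcal L=(-\Delta)^{(1+p)/2}$ on the line, see Bucur (2016). Thus $\mathcal LUf=cf$ as distributions. By Lemma 1 with a small $\theta$, the singular integral defining $\mathcal LUf$ converges locally uniformly. Hence the identity holds pointwise, and

$$f(0)=-c\int_0^\infty\Phi(x)x^{-2-p}dx,\qquad\text{so}\qquad\int_0^\infty|\Phi(x)|x^{-2-p}dx\le C(f(0)+\kappa).$$

Let $\phi\ge\mathbf 1_{[-1,1]}$ be even, smooth and compactly supported. Then $|\mathcal L[\phi(\cdot/x)](y)|\le Cx|y|^{-2-p}$. Testing the identity against $\phi(\cdot/x)$ gives

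$$W(x):=\int_{-x}^xf\le Cx\,(f(0)+\kappa)\qquad(x>0). \tag{13}$$

In particular,

$$\int(k-k(1))^+f=\int_0^1y^{p-1}W(y)\,dy\le C(f(0)+\kappa).$$

For an integer $j\ge1$, write $\Phi(j)=\int H_jf$ with $H_j(y)=k(y+j)+k(y-j)-2k(y)$. Put $\omega_j=k(1)-k(2j)\ge\omega_1>0$. We have three bounds.

- For $|y|>j$, convexity of $k$ on each half-line gives $H_j(y)\ge0$.
- For $|y|\le j$, monotonicity gives $H_j(y)\ge-2\omega_j-2(k(y)-k(1))^+$.
- For $j<|y|\le j+1$ and $j\ge j_0(p)$, we have $H_j(y)\ge k(1)+k(2j+1)-2k(j)\ge c\,\omega_j$. For $p>0$ the last step uses $2^p<2$.

Since $\Phi(j)\le\kappa$, these bounds imply

$$W(j+1)\le C\big(W(j)+f(0)+\kappa\big)\qquad(j\ge j_0).$$

There are at most $2N$ values of $j$ with $W(j+1)>W(j)$. Iteration, starting from (13) at $j_0$, proves the inequality. At a maximiser of $Uf$, after translation to the origin, $\kappa=0$. This gives the last assertion. □

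### A.3. Proof of Lemma 3

(a) Blumenthal and Getoor (1968, Chapter V, (3.28)) give, for every starting point and $\delta>0$,

$$\mathbb P\Big(\sup_{t\le1}|L_t(x+y)-L_t(x)|>\delta\Big)\le C\exp\Big(-c\,\delta\big/\sqrt{1-\psi(y)}\Big).$$

The set $\{x,x+y\}$ is hit before time $1$ with probability at most $C(u(x)+u(x+y))$. The strong Markov property therefore yields, for every $q\ge2$,

$$\int\mathbb E\sup_{t\le1}|L_t(x+y)-L_t(x)|^q\,dx\le C_q|y|^{hq}.$$

Similarly $\int\mathbb EL_1(x)^q\,dx<\infty$, since $L_1(0)$ has all moments.

Take any $q$ with $\theta+1/q<h$, and let $\mathcal W$ be the Sobolev space $W^{\theta+1/q,\,q}(\mathbb R)$. The two bounds give $\mathbb E\sup_{t\le1}\|L_t\|_{\mathcal W}^q<\infty$. The space $\mathcal W$ embeds into the bounded $\theta$-Hölder functions, and $\|L_t\|_1=t$. Summing over unit time intervals proves (a).

(b) By scaling and recurrence, there is $T_0$ such that $L_{T_0}(0)>1$ with probability at least $1/2$ from every starting point in $[-1,1]$. Let $t_1$ be the first time in $[-1,1]$, and $t_{i+1}$ the first such time from $t_i+T_0$ on. Then $\mathbb P(t_i\le\tau_1)\le2^{1-i}$.

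Local times in $[-1,1]$ grow only during the intervals $[t_i,t_i+T_0]$. The variable in (b) is thus at most $\sum_i\mathbf 1_{\{t_i\le\tau_1\}}L^{*,i}$, where $L^{*,i}$ is a copy of $L^*_{T_0}$ independent of the path up to $t_i$. Minkowski's inequality completes the proof.

(c) For $i=1,2$, the Markov property gives

$$\int_0^\infty\mathbb E\big[e^{-\tau_r}\Lambda_r(x)^i\big]dr=i!\,u(0)^{i-1}u(x)u(-x).$$

Under the weight $e^{-\tau_r+r/u(0)}$, the variable $\Lambda_r(x)$ has mean $r\,\mathbb EY(x)$ and variance $r\operatorname{Var}Y(x)$. Hence $\mathbb EY(x)=\psi(x)$ and $\operatorname{Var}Y(x)\le2u(0)\psi(x)$. Since $\sqrt{\psi(x)}\le C(u(x)+u(-x))$ is integrable, the required bound holds in $L^1$.

By the proof of (a),

$$\mathbb E\|Y\|_{\mathcal W}^2\le C\sum_{j\ge1}e^{-j}\,\mathbb E\sup_{t\le j}\|L_t\|^2_{\mathcal W}<\infty .$$

The space $\mathcal W$ is isomorphic to a closed subspace of an $L^q$ space with $q\ge2$, so it has type $2$. Therefore $\mathbb E\|\bar Y_N-\psi\|_{\mathcal W}^2\le C/N$, which proves (c).

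(d) The function $\psi$ is a mixture of indicators of intervals $[-R,R]$. For each of them, the derivative of its convolution with $k$ is $k(x+R)-k(x-R)$, which is negative for $x>0$. This proves the first assertion.

For the second, put $k_1=k$ if $p>0$, $k_1(x)=-\ln(1+|x|)$ if $p=0$, and $k_1=0$ if $p<0$. Then $k-k_1\in L^1+L^\infty$ and $|k_1(y-x)-k_1(y)|\le|k_1(x)|$. Hence

$$|Dw(x)|\le C\|w\|\,(1+|k_1(x)|).$$

For $p\ge0$, dominated convergence gives $D\psi(x)/k_1(x)\to\|\psi\|_1$ as $|x|\to\infty$. Together with monotonicity, this shows in all cases that $|D\psi(x)|\ge c_\delta(1+|k_1(x)|)$ for $|x|\ge\delta$. □

## References

Barral Souto J (1938). "El modo y otras medias, casos particulares de una misma expresión matemática." Cuadernos de Trabajo 3, Instituto de Biometria, Universidad Nacional de Buenos Aires.

Bass RF (2023). "The rate of escape of the most visited site of Brownian motion." *Electronic Journal of Probability*, **28**, article 20, 1–12.

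Bass RF, Eisenbaum N, Shi Z (2000). "The most visited sites of symmetric stable processes." *Probability Theory and Related Fields*, **116**, 391–404.

Bass RF, Griffin PS (1985). "The most visited site of Brownian motion and simple random walk." *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, **70**, 417–436.

Bertoin J (1996). *Lévy Processes.* Cambridge University Press, Cambridge.

Blumenthal RM, Getoor RK (1968). *Markov Processes and Potential Theory.* Academic Press, New York.

Bucur C (2016). "Some observations on the Green function for the ball in the fractional Laplace framework." *Communications on Pure and Applied Analysis*, **15**, 657–699.

Dembo A, Kagan A, Shepp LA (2001). "Remarks on the maximum correlation coefficient." *Bernoulli*, **7**, 343–350.

Fitzsimmons PJ, Getoor RK (1992). "Limit theorems and variation properties for fractional derivatives of the local time of a stable process." *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, **28**, 311–333.

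Fitzsimmons PJ, Pitman J, Yor M (1993). "Markovian bridges: construction, Palm interpretation, and splicing." In *Seminar on Stochastic Processes, 1992*, pp. 101–134. Birkhäuser, Boston.

Fréchet M (1948). "Les valeurs typiques d'ordre nul ou infini d'un nombre aléatoire." *Revue de l'Institut International de Statistique*, **16**, 1–22.

Grill K (1988). "On the average of a random walk." *Statistics & Probability Letters*, **6**, 357–361.

Handa K (1993). "A remark on shocks in inviscid Burgers' turbulence." In *Nonlinear Waves and Weak Turbulence*, pp. 339–345. Birkhäuser, Boston.

Knight FB (1963). "Random walks and a sojourn density process of Brownian motion." *Transactions of the American Mathematical Society*, **109**, 56–86.

Li B, Xiao Y, Yang X (2017). "On the favorite points of symmetric Lévy processes." arXiv:1711.04210.

Lifshits MA, Shi Z (2004). "The escape rate of favorite sites of simple random walk and Brownian motion." *Annals of Probability*, **32**, 129–152.

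Major P (1976). "The approximation of partial sums of independent RV's." *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, **35**, 213–220.

Molchan GM (1999). "Maximum of a fractional Brownian motion: probabilities of small values." *Communications in Mathematical Physics*, **205**, 97–111.

Molchan GM (2017). "The inviscid Burgers equation with fractional Brownian initial data: the dimension of regular Lagrangian points." *Journal of Statistical Physics*, **167**, 1546–1554.

Révész P (1981). "Local time and invariance." In *Analytical Methods in Probability Theory*, Lecture Notes in Mathematics 861, pp. 128–145. Springer, Berlin.

Torroba PL, Cap NL, Rabal HJ, Furlan WD (1994). "Fractional order mean in image processing." *Optical Engineering*, **33**, 528–534.

Welk M (n.d.). "Extended order-p means and modes of continuous densities." Manuscript, *Austrian Journal of Statistics*.

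Welk M, Weickert J (2021). "PDE evolutions for M-smoothers in one, two, and three dimensions." *Journal of Mathematical Imaging and Vision*, **63**, 157–185.
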